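\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\algname{Balanced-Join}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}

\title{\algname{}: Nearly Optimal Maximum Load for\\ One-Round All-Pairs Set Similarity Under Skew}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed set similarity join must bring every pair of sets with cosine similarity at least $\tau$ to a common processor. For $N$ sets and $p$ processors, hash-join does this in one round with load $N/\sqrt{p}$. The LSF-Join algorithm of Rashtchian, Sharma, and Woodruff does better in expectation, but popular dimensions can overload individual processors by polynomial factors. We give a one-round algorithm, \algname{}, whose bounds hold for all processors at once under arbitrary skew. Suppose that each set has similarity at most $\sigma$ with all but a few others, and let $\rho=\ln\tau/\ln\sigma$. The maximum load is $N^{1+\eps}p^{\gamma-1}$, where $\gamma\le\min\{1/2,\,2\rho/(1+\rho)\}$ for every $p\le N$, and $\gamma\le\min\{1/2,\,\rho\}$ for $p\le\sqrt N$. We prove that for algorithms that send whole sets, these exponents are optimal, at $p=N$ and at $p=N^{\Omega(1)}$ respectively, up to a factor that tends to one as $\tau\to0$. We also determine exactly when hash-join can be beaten by a polynomial factor in one round. With $p=N$ this is possible if and only if $\sigma<\tau^2$. With $p=N^c$ and $0<c<1$, it is possible for all $\sigma<\tau$.
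\end{abstract}

\section{Introduction}
Recommender systems often need to list all pairs of users whose interests overlap noticeably. The data is a bipartite graph, with items on the left and users on the right, and the task is to find the pairs of right vertices whose neighborhoods have large cosine similarity. On a cluster, the main difficulty is to route these pairs to common machines without knowing in advance which pairs they are. We look for a routing that meets three requirements.
\begin{enumerate}
\item {\bf One Round.} The data is shuffled once, with no earlier round for collecting statistics. The number of processors may be as large as the number of users.
\item {\bf Low Similarity and Arbitrary Skew.} The threshold may be any constant, and nothing is assumed about the popularity of the items.
\item {\bf Every Processor.} The bounds on load and work should hold for the busiest machine, since it determines when the job ends.
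\end{enumerate}

Rashtchian, Sharma, and Woodruff~\cite{RSW} designed LSF-Join for the first two requirements. It covers the $N$ users by $k$ random \emph{survival sets} and compares all pairs within each of them. Their Theorem~1 bounds the total communication and the work per processor, in expectation, by
\begin{equation}\label{eq:rsw}
O(Nk^{\gamma})\quad\text{and}\quad O(N^2k^{2\gamma-1}/p),\qquad\text{where }\gamma=\frac{1-\tau}{2-\tau}.
\end{equation}
The work bound treats each survival set as having its mean size, about $Nk^{\gamma-1}$. Skew breaks this. If all users share a $\sigma$ fraction of their items, then the survival sets that select these items exceed the mean by a factor of about $k^{\sigma/(2-\tau)}$. The data-dependent ``profile'' of~\cite{RSW} accounts for this effect on the total work, but it does not bound the largest set. As Beame and Rashtchian~\cite{BR} point out, an expected load says little about balance, since sending the whole input to one random machine has expected load $N/p$.

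In this paper we obtain the tradeoff~\eqref{eq:rsw} for every processor simultaneously, with new exponents, and we prove that these exponents are nearly the best possible.

\subsubsection*{Problem Set-up}
The input is a bipartite graph $G=(U,V,E)$ with \emph{dimensions} $U$ and \emph{nodes} $V$, where $|V|=N$. As in the analysis of~\cite{RSW}, every node $v$ has a neighborhood $\Gamma(v)\subseteq U$ of the same size $d$. The cosine similarity of $v$ and $w$ is then $|\Gamma(v)\cap\Gamma(w)|/d$. Fix constants $0<\sigma<\tau<1$ and put
$$\rho=\frac{\ln\tau}{\ln\sigma}\in(0,1).$$
A pair is \emph{close} if its similarity is at least $\tau$, and \emph{far} if its similarity is at most $\sigma$. We must output the close pairs. Let $\Delta$ be the maximum, over $v\in V$, of the number of nodes that are not far from $v$, counting $v$ itself. One should think of $\sigma$ as the background similarity caused by popular dimensions. Even when $\Delta\le2$, there can be dimensions adjacent to every node.

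We use one round of the massively parallel computation model~\cite{BKS}. There are $p\le N$ processors, and each starts with an arbitrary share of at most $\lceil N/p\rceil$ nodes. They have shared random functions that can be evaluated at unit cost. As in~\cite{BR,HYT,RSW}, a node is sent whole, with its neighborhood, and counts as one unit of communication. A pair is \emph{found} if some processor holds both of its nodes after the round. The \emph{load} is the largest number of nodes that a processor holds after the round.

An algorithm is \emph{oblivious} if the destinations of $v$ depend only on $v$, $\Gamma(v)$, and the randomness. LSF-Join and hash-join are oblivious. So is every one-round algorithm when $p=N$, since each processor then starts with a single node.

\subsubsection*{Our Contributions}
Our algorithm, \algname{}, builds $k$ survival sets that cover all close pairs. With high probability, each node lies in $O(N^\eps k^\gamma)$ sets and \emph{each} set has size $O(N^{1+\eps}k^{\gamma-1})$ (Theorem~\ref{thm:main}). Taking $k=p$ gives load $O(N^{1+\eps}p^{\gamma-1})$, and hash-join corresponds to $\gamma=1/2$. There are two versions. The oblivious version needs $\Delta\le Nk^{\gamma-1}$. The second version lets each sender discard its own overfull buckets, and it needs $p\Delta\le Nk^{\gamma-1}$. Their exponents $\gamma_0$ and $\gamma_1$, given in~\eqref{eq:gamma}, satisfy
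$$\gamma_0\le\min\Big\{\frac12,\frac{2\rho}{1+\rho}\Big\}\qquad\text{and}\qquad\gamma_1\le\min\Big\{\frac12,\rho\Big\}.$$
Both tend to zero with $\sigma$, whereas the exponent in~\eqref{eq:rsw} stays fixed even when far pairs are disjoint. Our lower bounds (Theorem~\ref{thm:lower}) hold already for $\Delta\le2$, and they give the following picture.
\begin{itemize}
\item {\bf Optimal exponents at low similarity.} The two minima above are optimal, for oblivious and for arbitrary one-round algorithms respectively, up to a factor $1-O(\ln\ln(1/\tau)/\ln(1/\tau))$. For all $\tau$ and $\sigma$, the exponent $\gamma_0$ is within a factor $5/4$ of the best oblivious exponent.
\item {\bf A sharp threshold.} Oblivious algorithms can achieve an exponent below $1/2$ if and only if $\sigma<\tau^2$. In contrast, $\gamma_1<1/2$ for all $\sigma<\tau$.
\item {\bf The price of one round.} For fixed $\rho$ and small $\tau$, one round requires polynomially more load than the constant-round algorithm of Hu, Yi, and Tao~\cite{HYT}.
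\end{itemize}
Table~\ref{tab:exp} lists some values. For larger $\sigma$, our exponents can exceed the one in~\eqref{eq:rsw}. Some increase is necessary: once $2\rho>1-\tau$, no oblivious algorithm attains~\eqref{eq:rsw} as a bound on the maximum load.

\begin{table}[t]
\centering\small
\begin{tabular}{ll|c|cc|c}
\toprule
& & LSF-Join & \multicolumn{2}{c|}{Oblivious, maximum load} & With quotas, maximum load\\
$\tau$ & $\sigma$ & (mean load) & lower bound & $\gamma_0$ & $\gamma_1$\\
\midrule
0.1 & 0.0001 & 0.474 & 0.333 & 0.400 & 0.250\\
0.1 & 0.001 & 0.474 & 0.400 & 0.471 & 0.333\\
0.5 & 0.01 & 0.333 & 0.231 & 0.262 & 0.151\\
0.5 & 0.1 & 0.333 & 0.376 & 0.427 & 0.301\\
0.5 & 0.2 & 0.333 & 0.463 & 0.497 & 0.370\\
0.5 & 0.3 & 0.333 & 0.500 & 0.500 & 0.447\\
\bottomrule
\end{tabular}
\caption{The exponent $\gamma$ in the load $Np^{\gamma-1}$, rounded. Hash-join has $\gamma=0.5$. The lower bound is Theorem~\ref{thm:lower}(a).}
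\label{tab:exp}
\end{table}

\subsubsection*{Related Work}
Beame and Rashtchian~\cite{BR} study the maximum load of one-round joins at Hamming distance $r$. Their overhead grows exponentially in $r$, which here equals $2(1-\tau)d$, so it does not improve on hash-join for large sets. They also prove lower bounds for oblivious algorithms and small $r$, using a subsampled Hamming ball as the input. Our hard inputs for oblivious algorithms are relatives of theirs. The WHIMP algorithm~\cite{SSG} handles low similarity but needs small left degrees. We know of no earlier one-round algorithm whose maximum load is proved to be polynomially below $N/\sqrt p$ on all inputs of the kind considered here.

With a constant number of rounds, one can measure the buckets before assigning processors to them. Given a locality sensitive hash family with exponent $\rho'$, and $N\ge p^{1+\Omega(1)}$, Hu, Yi, and Tao~\cite{HYT} obtain $\gamma=\rho'/(1+\rho')$, plus terms that depend on the number of pairs that are not far. McCauley and Silvestri~\cite{MS} refine those terms, and Aum\"uller and Ceccarello~\cite{AC} study the local work. Sequentially, the exponent $\rho$ is achieved by the Chosen Path filter of Christiani and Pagh~\cite{CP}, which was applied to joins in~\cite{CPS}. Better sequential exponents are known in various regimes by using the frequencies of the dimensions~\cite{MMP}, the size of the universe~\cite{AK}, or clusters in the data~\cite{AR}. These results bound total work and do not bound the largest bucket of a one-round routing.

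The filters that we use are known. One is Chosen Path. The other uses spherical caps in a product form~\cite{BDGL,Chr}, applied after the tensor powering of Valiant~\cite{Val}. Our quota rule is a sender-side analogue of the rule that stops an LSH query after too many collisions~\cite{IM}. What is new in the upper bounds is the control of the largest bucket. In the lower bounds, Theorem~\ref{thm:lower}(a) adapts the log-convexity argument of O'Donnell, Wu, and Zhou~\cite{OWZ}. The other two parts rest on a new information inequality, which we reduce to one coordinate by the telescoping sum of Csisz\'ar and K\"orner~\cite{CK}. One-coordinate divergence inequalities also underlie the lower bounds for set filters in~\cite{AK}.

\section{The \algname{} Algorithm}
We keep the outline of LSF-Join. Each processor decides which of the sets $S_1,\dots,S_k$ contain each of its nodes. The sets are divided evenly among the processors, and all pairs in each set are compared.

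The construction has an exponent $\gamma\in(0,1)$ and a slack $\eps\in(0,1)$ as parameters. We write
$$B=Nk^{\gamma-1}$$
for the target size of a survival set. Until the proof of Theorem~\ref{thm:main}, we assume that $N$ is large and $N^\eps\le k\le N^2$. Hidden constants may depend on $\tau$, $\sigma$, $\eps$, and the choice of filter, and $\Ot$ hides powers of $\log N$.

\subsection{Constructing the Survival Sets $S_i$}
A \emph{filter} gives each node a random collection of \emph{labels}. We run $\Theta(\log^2N)$ independent iterations of a filter, and regard labels from different iterations as different. A random function maps the labels to $[k]$, and $S_i$ consists of the nodes that have a label mapped to $i$.

The second version adds one step, the \emph{quota rule}. If more than $N^{\eps/2}B/p$ of a processor's own nodes have the same label, then the processor deletes that label from all of its nodes. Different processors may delete different labels, and they do not tell one another. Algorithm~\ref{alg:main} summarizes both versions.

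\begin{algorithm}[t]
\caption{\ \algname{}, as run by each processor}\label{alg:main}
\begin{algorithmic}[1]
\State Label each local node using $\Theta(\log^2N)$ iterations of the filter
\State (Second version only) Delete each label that occurs at more than $N^{\eps/2}B/p$ local nodes
\State Map the labels to $[k]$ with a shared random function
\State Send $v$ to the owner of $S_i$ whenever a label of $v$ is mapped to $i$
\State Compare all pairs within each received set $S_i$, and output the close ones
\end{algorithmic}
\end{algorithm}

\subsection{The Two Filters}
\paragraph{Path-Filter.} Let $t=\lfloor\gamma\ln k/\ln(1/\tau)\rfloor$. Mark each nonempty sequence of at most $t$ dimensions independently with probability $\min\{1,1/(\tau d)\}$. A \emph{path} of $v$ is a sequence of at most $t$ elements of $\Gamma(v)$, with repetitions allowed, all of whose nonempty prefixes are marked. The labels of $v$ are its paths of length $t$, and we list them by depth-first search. If the search meets more than $4(t+1)^2\tau^{-t}$ paths, then $v$ \emph{aborts} and receives no labels in this iteration.

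\paragraph{Cap-Filter.} This filter has an integer parameter $j\ge1$. Put
$$a=\tau^j,\qquad b=\sigma^j,\qquad r=\frac{1-a}{1+a}.$$
Let $\chi_v$ be the indicator vector of $\Gamma(v)$, and let $\phi_v=(\chi_v/\sqrt d)^{\otimes j}$. These unit vectors have inner product at least $a$ for close pairs and at most $b$ for far pairs. Set
$$h=\Big\lceil\frac{8}{r\eps}\Big\rceil,\qquad\Lambda=\frac{\gamma\ln k}{hr},\qquad T=\sqrt{2\Lambda},\qquad m=\big\lceil e^{(1+r)\Lambda}\ln^3N\big\rceil.$$
There are $h$ independent stages. Each draws $m$ standard Gaussian vectors $g_1,\dots,g_m$, and $v$ lies in \emph{cap} $i$ of that stage if $\langle g_i,\phi_v\rangle\ge T$. A label of $v$ is a tuple in $[m]^h$ that names, for each stage, a cap containing $v$. The node aborts if it lies in more than $2me^{-\Lambda}$ caps of some stage.

\subsection{Setting the Parameters}
For each $j$, with $a,b$ as above, write $r_j=r$ and define
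$$\mu_j=\max_{q\in\{2,3,\dots\}}\Big(\frac1{1+(q-1)b}-\frac2{q(1+a)}\Big),\qquad\nu_j=\frac{(1+a-2b)^2}{(1+a)(1+a-2b^2)}.$$
Since $2b<1+a$, the expression in the maximum is positive for large $q$. It tends to zero, so the maximum is attained and $\mu_j>0$. The exponents of the two versions are
\begin{equation}\label{eq:gamma}
\gamma_0=\min\Big\{\frac12,\ \frac{2\rho}{1+\rho},\ \inf_{j\ge1}\frac{r_j}{r_j+\mu_j}\Big\},\qquad
\gamma_1=\min\Big\{\rho,\ \inf_{j\ge1}\frac{r_j}{r_j+\nu_j}\Big\}.
\end{equation}
The term $1/2$ comes from hash-join, the terms with $\rho$ from Path-Filter, and the others from Cap-Filter.

\section{Theoretical Guarantees}
We first check when these exponents improve on hash-join.

\begin{lemma}\label{lem:half}
If $\sigma<\tau^2$, then $\gamma_0<1/2$. For all $\sigma<\tau$, we have $\gamma_1<1/2$.
\end{lemma}
\begin{proof}
If $\sigma<\tau^2$, choose $j$ with $b<a^2/2$, and take $q=\lceil2/a\rceil$. Then $(q-1)b<a$ and $2/q\le a$, so $\mu_j>\frac1{1+a}-\frac a{1+a}=r_j$. For the second claim, choose $j$ with $b\le a/2$. Then $\nu_j\ge(1+a)^{-2}>r_j$.
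\end{proof}

The analysis uses the following properties of a single iteration of a filter.
\begin{description}
\item[(P1)] Each node receives $\Ot(k^\gamma)$ labels, which are computed in time $O(d^{O(1)}N^\eps k^\gamma)$. Each close pair shares a label with probability $\Omega(1/\log N)$.
\item[(P2)] For some constant integer $q\ge2$, any $q$ pairwise far nodes have $\Ot(k^{q(\gamma-1)})$ common labels in expectation.
\item[(P3)] For each close pair, whenever it shares a label, one shared label can be designated as the \emph{witness}, so that the following holds. For each node $u$ that is far from both members of the pair, the probability that the witness exists and is a label of $u$ is $\Ot(k^{\gamma-1})$.
\end{description}

\begin{lemma}\label{lem:path}
Path-Filter satisfies {\rm(P1)}. It satisfies {\rm(P2)} when $\gamma=2\rho/(1+\rho)$, and {\rm(P3)} when $\gamma=\rho$.
\end{lemma}
\begin{proof}
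The basic estimates are those of~\cite{CP}. The bounds on labels and time follow from the abort rule, because $\tau^{-t}=\Theta(k^\gamma)$. Ignoring aborts, the common paths of a close pair form a Galton--Watson tree. Its offspring distribution is binomial, with mean $x\ge1$ and variance at most $x$. The size of generation $t$ has mean $x^t$ and variance at most $x^t(1+x+\dots+x^{t-1})\le tx^{2t}$. By Cauchy--Schwarz, this generation is nonempty with probability at least $1/(t+1)$. A node has at most $(t+1)\tau^{-t}$ paths in expectation, so it aborts with probability at most $1/(4(t+1))$. Hence the pair shares a label with probability at least $1/(2(t+1))$.

A far pair shares at most $(\sigma/\tau)^t=\Theta(k^{-\gamma(1-\rho)/\rho})$ labels in expectation. For $\gamma=2\rho/(1+\rho)$ this is $\Theta(k^{2(\gamma-1)})$, which is (P2) with $q=2$. For $\gamma=\rho$ it is $\Theta(k^{\gamma-1})$, which gives (P3) for any choice of witness.
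\end{proof}

\begin{lemma}\label{lem:cap}
Cap-Filter satisfies {\rm(P1)}. It satisfies {\rm(P2)} when $\gamma=r_j/(r_j+\mu_j)$, and {\rm(P3)} when $\gamma=r_j/(r_j+\nu_j)$.
\end{lemma}
\begin{proof}
Note that $\Lambda=\Theta(\log N)$, $m=\Ot(N^{\eps/2})$, and $e^{hr\Lambda}=k^\gamma$. We use the tail bound $\Pr[W\ge x]\le\exp(-x^2/(2\operatorname{Var}W))$ for a centered Gaussian $W$ and $x\ge0$.

\emph{Property (P1).} A node has at most $(2me^{-\Lambda})^h=\Ot(k^\gamma)$ labels, and testing all caps takes time $O(md^j)$. It lies in each cap with probability at most $e^{-\Lambda}$, and $me^{-\Lambda}\ge\ln^3N$. By a Chernoff bound, it aborts with probability $o(1)$. Now let $v,w$ be close, and put $s=\langle\phi_v,\phi_w\rangle\ge a$ and $c=\sqrt{2/(1+s)}$. For a Gaussian vector $g$, the values $\langle g,\phi_v\rangle$ and $\langle g,\phi_w\rangle$ can be written as
$$G_1/c\pm G_2\sqrt{(1-s)/2},$$
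where $G_1=\frac c2\langle g,\phi_v+\phi_w\rangle$ and $G_2$ are independent standard Gaussians. Both values are at least $T$ if $G_1\ge c(T+1/T)$ and $|G_2|\le1/T$. Therefore
\begin{equation}\label{eq:both}
\Pr[v\text{ and }w\text{ lie in a given cap}]=\Omega(T^{-2}e^{-c^2\Lambda}).
\end{equation}
Since $c^2\le1+r$, with probability $1-o(1)$ every stage has a cap containing both nodes.

\emph{Property (P2).} Let $q$ attain the maximum in $\mu_j$. The vectors of $q$ pairwise far nodes have a sum of squared norm at most $q(1+(q-1)b)$. If all of these nodes lie in the cap of $g$, then the sum has inner product at least $qT$ with $g$. This has probability at most $\exp(-q\Lambda/(1+(q-1)b))$. As $1+r=2/(1+a)$, the expected number of common labels is at most
$$\big(me^{-q\Lambda/(1+(q-1)b)}\big)^h=\Ot(e^{-qh\mu_j\Lambda})=\Ot(k^{-q\gamma\mu_j/r}).$$
For the stated $\gamma$, we have $\gamma\mu_j/r=1-\gamma$.

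\emph{Property (P3).} Let the witness name, in each stage, the first cap that contains both $v$ and $w$. Let $u$ be far from both, and put $G_3=\langle g,\phi_u\rangle$. The covariance of $G_1$ and $G_3$ is at most $bc$, and $bc^2<1$. Define
$$W=c(1-b)G_1+(1-bc^2)G_3,\qquad\kappa=1+c^2-2bc^2.$$
Both coefficients of $W$ are positive, and expanding gives $\operatorname{Var}W\le(1-b^2c^2)\kappa$. If all three nodes lie in the cap, then $G_1\ge cT$ and $G_3\ge T$, so $W\ge\kappa T$. This has probability at most $\exp(-\Lambda\kappa/(1-b^2c^2))$. Moreover,
$$\frac{\kappa}{1-b^2c^2}=c^2+\frac{(1-bc^2)^2}{1-b^2c^2}=c^2+\frac{1+s-2b}{1+s}\cdot\frac{1+s-2b}{1+s-2b^2}\ \ge\ c^2+\nu_j,$$
because the last two fractions are positive and increasing in $s$. Dividing by~\eqref{eq:both}, a cap conditioned to contain $v$ and $w$ also contains $u$ with probability $\Ot(e^{-\nu_j\Lambda})$. The first common cap of a stage, given that it exists, has this conditional distribution. The stages are independent, so the probability in (P3) is $\Ot(e^{-h\nu_j\Lambda})=\Ot(k^{-\gamma\nu_j/r})=\Ot(k^{\gamma-1})$.
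\end{proof}

The next two lemmas bound the number of nodes that have any one label.

\begin{lemma}\label{lem:moment}
Suppose that {\rm(P2)} holds and $\Delta\le B$. With probability at least $1-N^{-\eps}$, every label of every iteration belongs to $\Ot(N^{\eps/2}B)$ nodes.
\end{lemma}
\begin{proof}
Count the pairs that consist of a label and an ordered $q$-tuple of pairwise far nodes having it. The expected count is $\Ot(N^qk^{q(\gamma-1)})=\Ot(B^q)$. By Markov's inequality, the count is $\Ot(N^\eps B^q)$ with probability at least $1-N^{-\eps}$. Suppose that a label belongs to $n\ge2q\Delta$ nodes. When we choose a tuple from them one node at a time, each choice rules out at most $\Delta$ nodes. So this label contributes at least $(n/2)^q$ to the count, and $n=\Ot(N^{\eps/q}B)$.
\end{proof}

\begin{lemma}\label{lem:quota}
Suppose that {\rm(P1)} and {\rm(P3)} hold and $p\Delta\le B$. After the quota rule, every label belongs to at most $N^{\eps/2}B$ nodes, and in each iteration each close pair still shares a label with probability $\Omega(1/\log N)$.
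\end{lemma}
\begin{proof}
The first claim follows by summing the quotas of the $p$ processors. Fix a close pair $v,w$. Their processors start with at most $4N/p$ nodes in total. Let $X$ count those that are far from both $v$ and $w$ and have the witness as a label, with $X=0$ if there is no witness. By (P3), $\E X=\Ot(B/p)$. If the witness is deleted from $v$ or from $w$, then
$$X\ge N^{\eps/2}B/p-2\Delta\ge\tfrac12N^{\eps/2}B/p.$$
This has probability $\Ot(N^{-\eps/2})=o(1/\log N)$, which we subtract from the bound in (P1).
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $0<\sigma<\tau<1$ and $0<\eps<1$. Let $k\ge1$, and suppose that either
\begin{enumerate}
\item[\rm(a)] $\gamma=\gamma_0$ and $\Delta\le Nk^{\gamma-1}$, or
\item[\rm(b)] $\gamma=\gamma_1$ and $p\Delta\le Nk^{\gamma-1}$.
\end{enumerate}
The processors can assign their nodes to sets $S_1,\dots,S_k$ without communicating, in time $O(d^{O(1)}N^\eps k^\gamma)$ per node, so that with probability $1-N^{-\Omega(1)}$ every close pair lies in some $S_i$, every node lies in $O(N^\eps k^\gamma)$ sets, and
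$$\max_i|S_i|=O(N^{1+\eps}k^{\gamma-1}).$$
In case {\rm(a)} the assignment is oblivious. For $k\ge p$, it gives a one-round join with total communication $O(N^{1+\eps}k^\gamma)$ and load $O(N^{1+\eps}k^\gamma/p)$, in which every processor compares $O(N^{2+2\eps}k^{2\gamma-1}/p)$ pairs.
\end{theorem}
\begin{proof}
Since $\gamma\le1/2$ and $\Delta\ge1$, the hypothesis gives $k\le N^2$. If $k<N^\eps$, we take $S_1=V$. If $\gamma=1/2$, we use hash-join: split $V$ by index into $\lfloor\sqrt k\rfloor$ nearly equal groups, and form one set from each pair of groups.

Suppose next that $\gamma$ equals one of the exponents in Lemma~\ref{lem:path} or~\ref{lem:cap}. Run that filter, with the quota rule in case (b). By (P1) and Lemma~\ref{lem:quota}, a close pair shares a label in a given iteration with probability $\Omega(1/\log N)$. With $\Theta(\log^2N)$ iterations, all close pairs share a label with probability at least $1-1/N$. Each node has $\Ot(k^\gamma)$ labels. By Lemma~\ref{lem:moment} or~\ref{lem:quota}, with probability at least $1-N^{-\eps}$ each label belongs to at most $W=\Ot(N^{\eps/2}B)$ nodes.

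Fix such a labeling, and map the labels to $[k]$. Then $|S_i|$ is at most a sum of independent variables in $[0,W]$, one for each label, and this sum has mean $\Ot(Nk^\gamma/k)=\Ot(B)$. A Chernoff bound and a union bound over the $k\le N^2$ sets show that, with probability at least $1-1/N$, every set has size $\Ot(B)+O(W\log N)=O(N^\eps B)$.

If $\gamma$ is an infimum in~\eqref{eq:gamma} that is not attained, apply the same argument with slack $\eps/2$ and an attained exponent $\gamma'\in(\gamma,\gamma+\eps/4]$. The hypothesis on $\Delta$ still holds, and $k^{\gamma'}\le N^{\eps/2}k^\gamma$. Finally, for $k\ge p$ we give each processor at most $\lceil k/p\rceil$ sets.
\end{proof}

For example, take $k=p=N$ and $\Delta=O(1)$. Hash-join has communication $N^{3/2}$ and makes $N$ comparisons per processor. \algname{} has communication $O(N^{1+\gamma_0+\eps})$ and makes $O(N^{2\gamma_0+2\eps})$ comparisons on the busiest processor. When $\sigma<\tau^2$ and $\eps$ is small, both are polynomial improvements. With slightly fewer processors, any gap between $\sigma$ and $\tau$ is enough.

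\begin{corollary}\label{cor:any}
For all $0<\sigma<\tau<1$ and $c>0$ there is a $c'>0$ such that, if $p\ge N^c$ and $p\Delta\le N^{1-c}$, then with probability $1-N^{-\Omega(1)}$ all close pairs can be found in one round with load $O(N^{1-c'}/\sqrt p)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main}(b) with $k=\lfloor N^c\rfloor$, which is allowed since $p\Delta\le N/k$. Split $V$ into $g=\lfloor\sqrt{p/k}\rfloor$ groups with an independent random function. For each $i$ and each pair of groups, let one processor receive the nodes of $S_i$ in those groups. By a Chernoff bound, the load is
$$O\big(N^{1+\eps}k^{\gamma_1-1/2}/\sqrt p+\log N+N/p\big).$$
Since $\gamma_1<1/2$, the claim follows for small $\eps$.
\end{proof}

\section{Lower Bounds}
In this section we show that the exponents of Theorem~\ref{thm:main} cannot be improved by much. For $\tau<e^{-4}$, put
$$\zeta(\tau)=\frac{1+2\ln\ln(1/\tau)}{\ln(1/\tau)}.$$
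This number lies in $(0,1)$ and tends to zero with $\tau$.

\begin{theorem}\label{thm:lower}
Fix $0<\sigma<\tau<1$, and let $2\le p\le N$. Consider the inputs with $d=O(\log^2N)$ in which at most one pair of distinct nodes is not far. Suppose that on every such input, a one-round algorithm has load at most $L$ with probability $1-o(1)$, and finds the close pair, if there is one, with probability at least $1/2$. Then $L\ge N^{1-o(1)}p^{\gamma-1}$ in each of the following cases.
\begin{enumerate}
\item[\rm(a)] The algorithm is oblivious, and $\gamma=\min\{\frac12,\frac{2\rho}{1+2\rho}\}$.
\item[\rm(b)] The algorithm is oblivious, $\tau<e^{-4}$, and $\gamma=(1-\zeta(\tau))\min\{\frac12,\frac{2\rho}{1+\rho}\}$.
\item[\rm(c)] The algorithm is arbitrary, $\tau<e^{-4}$, and $\gamma=(1-\zeta(\tau))\min\{\frac12,\rho\}$.
\end{enumerate}
\end{theorem}

If $\sigma\ge\tau^2$, then $\rho\ge1/2$ and part (a) gives $\gamma=1/2$. With Lemma~\ref{lem:half}, this proves the sharp threshold. The ratio of $\min\{\frac12,\frac{2\rho}{1+\rho}\}$ to the exponent in (a) is largest at $\rho=1/3$, where it is $5/4$. To compare with several rounds, fix $\rho$, let $\tau\to0$, and take $p=\sqrt N$. The exponent of MinHash~\cite{Bro} is $\ln\frac{\tau}{2-\tau}/\ln\frac{\sigma}{2-\sigma}$, which tends to $\rho$. So on these inputs the exponent of~\cite{HYT} tends to $\rho/(1+\rho)$, while the exponent in (c) tends to the strictly larger value $\min\{1/2,\rho\}$.

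\subsection{The Random Inputs}\label{sec:conv}
We begin with some conventions that all three proofs use.

\paragraph{Bases.} Fix a small constant $\xi>0$, and put
$$\tau'=(1+2\xi)\tau,\qquad\rho'=\frac{\ln\tau'}{\ln\sigma},\qquad d_0=\lceil\ln^2N\rceil,\qquad d=\lceil(1+\xi)d_0\rceil,\qquad\pi=d_0/N.$$
There are $N$ public dimensions, identified with $[N]$, and each node also has $d$ private dimensions of its own. We specify a node by its \emph{base}, a subset of $[N]$, and we pad the base to size $d$ with the node's first private dimensions. A base with more than $d$ elements is treated as empty.

In our inputs, the size of each base and the size of each intersection of two bases is binomial, once the positions of the planted nodes are fixed. Sizes have mean at most $d_0$. Intersections have mean at most $\sigma d_0+o(1)$, except for at most one \emph{planted} pair, whose intersection has mean at least $\tau'd_0$. By Chernoff and union bounds, with probability $1-o(1)$ the planted pair is close and all other pairs are far. We prove the bounds with $\tau',\rho'$ in place of $\tau,\rho$. The theorem follows by letting $\xi\to0$.

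\paragraph{Fixing the algorithm.} Run a slowly growing number of independent copies of the algorithm in parallel. At the cost of a factor $O(\log N)$ in $L$, we may then assume that with probability $1-o(1)$ the load is at most $L$ and the planted pair is found. Each proof uses at most two input distributions. By averaging, we can fix all random choices of the algorithm so that this remains true for both.

Spread the nodes evenly over the processors. Color $\lfloor p/2\rfloor$ processors red and the others blue, and give each node the color of its processor. There are at least $N/6$ nodes of each color. Put
$$K=\frac N{24L},\qquad R=\frac pK=\frac{24pL}N.$$
We have $R\ge24$, since $L\ge N/p$. We may assume $K\ge2$, as otherwise there is nothing to prove. Our goal is to show that $R\ge N^{-o(1)}p^\gamma$.

\paragraph{Stars.} For an oblivious algorithm, let $S(v,x)$ be the set of processors that hold $v$ after the round when its base is $x$. A \emph{star} is an input distribution in which the bases are independent given a random \emph{center}. Given the center, the number of nodes at a processor is a sum of independent indicators. If its mean exceeds $4L$, then by Chebyshev's inequality it exceeds $L$ with probability at least $1/2$. Therefore
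\begin{equation}\label{eq:star}
\Pr_{\text{center}}\big[\text{every processor holds at most $4L$ nodes in conditional expectation}\big]=1-o(1).
\end{equation}

\subsection{The Threshold at $\sigma=\tau^2$}
Sets that have similarity $\sqrt\sigma$ with a common center can be pairwise far. An oblivious algorithm must spread them out, and yet it must be ready for the center to be an input as well.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $X\subseteq[N]$ contain each element independently with probability $\pi$. An \emph{$s$-noisy copy} of a set keeps each coordinate with probability $s$, and otherwise resamples it from this distribution. Let $\cN_sF(x)$ be the mean of $F$ on an $s$-noisy copy of $x$. For a processor $z$, let $F_z(x)$ be the fraction of $v\in V$ with $z\in S(v,x)$.

Put $u=\min\{\tau',\sqrt\sigma\}$, and consider the star in which all bases are independent $u$-noisy copies of $X$. Intersections have mean at most $u^2d_0+o(1)$, as required. Call $x$ \emph{good} if
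$$\cN_uF_z(x)\le1/K\ \text{ for all }z,\qquad\text{and}\qquad\sum_zF_z(x)\le R\ln N.$$
By~\eqref{eq:star}, $X$ satisfies the first condition with probability $1-o(1)$. When it does, a $u$-noisy copy $X'$ has $\E\sum_zF_z(X')\le p/K=R$. Since $X'$ is distributed as $X$, Markov's inequality shows that $X$ also satisfies the second condition with probability $1-o(1)$.

Let $G_z$ equal $F_z$ on good sets and zero elsewhere, and define
$$\Phi(s)=\sum_z\E[G_z(X)\,\cN_sG_z(X)].$$
Since $0\le G_z\le F_z\le1$, we have $\Phi(1)\le R\ln N$ and $\Phi(u)\le(R\ln N)/K$. For the second input distribution, pick nodes $v,w$ independently and uniformly; they are distinct with probability $1-1/N$. Give them the bases $X$ and a $\tau'$-noisy copy $Y$ of $X$, and leave all other bases empty. Then $\Phi(\tau')$ is the expectation of $|S(v,X)\cap S(w,Y)|$ times the indicator that $X$ and $Y$ are good. Hence $\Phi(\tau')\ge1-o(1)$.

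By the Fourier expansion on the biased cube, $\Phi$ is a polynomial with nonnegative coefficients. Write $\tau'=u^\theta$, where $\theta=\min\{1,2\rho'\}$. H\"older's inequality gives
$$1-o(1)\le\Phi(\tau')\le\Phi(u)^\theta\,\Phi(1)^{1-\theta}\le RK^{-\theta}\ln N=R^{1+\theta}p^{-\theta}\ln N.$$
Thus $R\ge N^{-o(1)}p^{\theta/(1+\theta)}$.
\end{proof}

\subsection{An Information Inequality}
For the sharper bounds we use a planted pair whose intersection $C$ lies in a pool $H$ of popular dimensions. The sender of one node may know $H$. The sender of the other sees only a base $Y\supseteq C$, and cannot tell which part of it is popular.

In this subsection, $\tau<e^{-4}$ and $0<f\le\tau$ are arbitrary constants, and $\eta=\tau/f\ge1$. Each coordinate $i\in[N]$ independently has one of four types:
$$
\begin{array}{l|cccc}
\text{type} & \text{in $C$, $Y$, and $H$} & \text{in $Y$ only} & \text{in $H$ only} & \text{in none}\\ \hline
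\text{probability} & \tau\pi & (1-\tau)\pi & (\eta-\tau)\pi & 1-(1+\eta-\tau)\pi
\end{array}
$$
Given $H$, the set $C$ contains each element of $H$ independently with probability $f$. We write $C_i,Y_i,H_i$ for the indicators of coordinate $i$. Entropy $\Ent$, mutual information $\MI$, and divergence $\KL$ use natural logarithms. Define
$$\ell=\ln\frac1\tau,\quad\delta=\frac1\ell,\quad\theta=1-\delta,\quad s_0=\ln\frac\eta{\delta^2},\quad\lambda=\frac{s_0}{\ell-2\ln\ell},\quad\beta=\frac{1+\lambda}\theta.$$
Since $\ell>4$, we have
\begin{equation}\label{eq:par}
s_0\ge2,\qquad1+1/\lambda\le1/\delta,\qquad\tau e^{s_0/\lambda}=\eta e^{-s_0}=\delta^2,\qquad\beta-\lambda\ge1.
\end{equation}
Also $1+\lambda=\ln(1/f)/(\ell-2\ln\ell)$, and so
\begin{equation}\label{eq:beta}
\beta\le\frac1{1-\zeta(\tau)}\cdot\frac{\ln f}{\ln\tau}.
\end{equation}
We start with an inequality between real numbers. Let $\kl(x,x_0)=x\ln(x/x_0)-x+x_0$.

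\begin{lemma}\label{lem:scalar}
For all $c,y,h\ge0$,
$$(1+\lambda)\kl(c+y,1)\le\lambda\kl(c,\tau)+\beta\kl(y,1-\tau)+\kl(c+h,\eta)+\lambda\kl(h,\eta-\tau).$$
\end{lemma}
\begin{proof}
Let $\psi(s)=e^s-1-s$, so that $\kl(x,x_0)=\sup_s\,[s(x-x_0)-x_0\psi(s)]$. Given reals $s$ and $w$, bound the four terms on the right from below by evaluating their suprema at
$$s+\frac{s-w}\lambda,\qquad\theta s,\qquad w,\qquad-\frac w\lambda,$$
in this order. The linear parts add up to $(1+\lambda)s(c+y-1)$. It therefore suffices to find, for each $s$, a value $w$ with
\begin{equation}\label{eq:dual}
\lambda\tau\psi\Big(s+\frac{s-w}\lambda\Big)+\beta(1-\tau)\psi(\theta s)+\eta\psi(w)+\lambda(\eta-\tau)\psi\Big(-\frac w\lambda\Big)\le(1+\lambda)\psi(s).
\end{equation}
For $x>0$, put $G(x)=\psi(xs)/x=\int_0^s(e^{xv}-1)\,dv$. When $s\le s_0$ we take $w=0$. After dividing by $1+\lambda$, inequality~\eqref{eq:dual} becomes
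\begin{equation}\label{eq:G}
\tau G(1+1/\lambda)+(1-\tau)G(\theta)\le G(1).
\end{equation}

\emph{Case $s\le0$.} Here $G$ is nondecreasing and concave. By~\eqref{eq:par}, $\tau(1+1/\lambda)+(1-\tau)\theta\le\delta+\theta=1$. Jensen's inequality gives~\eqref{eq:G}.

\emph{Case $0<s\le s_0$.} For $v\ge0$ we have $e^{\theta v}-1\le\theta(e^v-1)$, and $e^{xv}-1\le xe^{(x-1)v}(e^v-1)$ when $x\ge1$. Hence $G(\theta)\le\theta G(1)$ and
$$\tau G(1+1/\lambda)\le\tau(1+1/\lambda)e^{s_0/\lambda}G(1)\le\delta G(1).$$
Adding these gives~\eqref{eq:G}.

\emph{Case $s>s_0$.} Take $w=s-s_0$. The first term of~\eqref{eq:dual} is at most $\lambda\tau e^{s+s_0/\lambda}=\lambda\delta^2e^s$. The second is at most $(1+\lambda)\theta\psi(s)$, again because $G(\theta)\le\theta G(1)$. Since $\lambda\psi(-w/\lambda)\le w$, the last two terms add up to at most $\eta e^w=\delta^2e^s$. Finally, $s\ge2$ implies $e^s\le2\psi(s)$. So the left side of~\eqref{eq:dual} is at most $(1+\lambda)(\theta+2\delta^2)\psi(s)\le(1+\lambda)\psi(s)$.
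\end{proof}

In the next lemma, $\cA$ and $\cB$ will be the views of the two senders, and $Z$ will be a processor at which their nodes meet.

\begin{lemma}\label{lem:info}
Let $\omega$, $\omega'$, and $(C,Y,H)$ be independent and finite-valued, and put $\cA=(C,H,\omega)$ and $\cB=(Y,\omega')$. Every finite-valued random variable $Z$ on the same space satisfies
$$\MI(Z;\cA\mid H)\le\beta\max\{\Ent(Z\mid\cA),\Ent(Z\mid\cB)\}+O(N\pi^2),$$
where the hidden constant depends only on $\tau$ and $f$.
\end{lemma}
\begin{proof}
\emph{One coordinate.} Let $Q$ be any distribution on the four types, and write its first three probabilities as $c\pi,y\pi,h\pi$. Let $D$ be its divergence from the true distribution of a type. Let $D_Y$, $D_H$, and $D_{CH}$ be the corresponding divergences for the marginals of $Y_i$, $H_i$, and $(C_i,H_i)$. A divergence is the sum of $\kl$ over all outcomes, so
\begin{align*}
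D&=\pi[\kl(c,\tau)+\kl(y,1-\tau)+\kl(h,\eta-\tau)]+e_0, & D_Y&=\pi\kl(c+y,1)+e_1,\\
D_{CH}&=\pi[\kl(c,\tau)+\kl(h,\eta-\tau)]+e_2, & D_H&=\pi\kl(c+h,\eta)+e_2.
\end{align*}
Here $e_0,e_1,e_2$ come from the all-zero outcomes. Each has the form $\kl(1-x,1-x_0)$ with $x_0=O(\pi)$, where $x$ equals $\pi(c+y+h)$, $\pi(c+y)$, and $\pi(c+h)$, respectively. We have
$$\kl(1-x,1-x_0)=\big[(1-x)\ln(1-x)+x\big]+O(x_0(x+x_0)),$$
and the bracket is increasing on $[0,1]$. Thus $e_1$ and $e_2$ are at most $e_0+O(\pi^2(1+c+y+h))$. We claim that
\begin{equation}\label{eq:single}
D_Y-D_H\le\lambda(D-D_Y)+(\beta-\lambda)(D-D_{CH})+O(\pi^2(1+c+y+h)).
\end{equation}
Indeed, move all divergences to the left side. The terms with a factor $\pi$ have a nonpositive sum by Lemma~\ref{lem:scalar}. The others sum to $(1+\lambda)(e_1-e_0)+(\beta-\lambda-1)(e_2-e_0)$, and both coefficients are nonnegative.

\emph{All coordinates.} We use the standard fact that
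\begin{equation}\label{eq:fact}
\MI(Z;X\mid W)\le\MI(Z;X\mid W,W')\quad\text{if $X$ and $W'$ are independent given $W$}.
\end{equation}
Let $W_i=(Y_{<i},H_{>i})$. Replacing $H_i$ by $Y_i$ one coordinate at a time gives
$$\MI(Z;Y)-\MI(Z;H)=\sum_i\big[\MI(Z;Y_i\mid W_i)-\MI(Z;H_i\mid W_i)\big].$$
Apply~\eqref{eq:single} to the conditional distribution of the type of $i$ given $(Z,W_i)$, and take expectations. The type of $i$ is independent of $W_i$, and $c+y+h$ has mean $1+\eta-\tau$. So the $i$-th summand is at most
$$\lambda\,\MI(Z;C_i,H_i\mid Y_i,W_i)+(\beta-\lambda)\,\MI(Z;Y_i\mid C_i,H_i,W_i)+O(\pi^2).$$
By~\eqref{eq:fact}, the two informations here are at most $\MI(Z;C_i,H_i\mid Y,C_{>i},H_{>i})$ and $\MI(Z;Y_i\mid C,H,Y_{<i})$. Summing with the chain rule yields
\begin{equation}\label{eq:multi}
\Ent(Z\mid H)-\Ent(Z\mid Y)\le\lambda\,\MI(Z;C,H\mid Y)+(\beta-\lambda)\,\MI(Z;Y\mid C,H)+O(N\pi^2).
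\end{equation}

\emph{The rest of the views.} Apply~\eqref{eq:multi} conditionally on $\omega'$, and bound its first information term by $\Ent(Z\mid\cB)$. This gives
$$\Ent(Z\mid H)\le\MI(Z;\omega'\mid H)+(1+\lambda)\Ent(Z\mid\cB)+(\beta-\lambda)\,\MI(Z;Y\mid C,H,\omega')+O(N\pi^2).$$
By~\eqref{eq:fact}, the two informations are at most $\MI(Z;\omega'\mid\cA)$ and $\MI(Z;Y\mid\cA,\omega')$, whose sum is $\MI(Z;\cB\mid\cA)\le\Ent(Z\mid\cA)$. Since $\beta-\lambda\ge1$, we obtain
$$\MI(Z;\cA\mid H)=\Ent(Z\mid H)-\Ent(Z\mid\cA)\le(1+\lambda)\Ent(Z\mid\cB)+(\beta-\lambda-1)\Ent(Z\mid\cA)+O(N\pi^2).$$
The two coefficients are nonnegative and add up to $\beta$.
\end{proof}

\subsection{Optimality at Low Similarity}
We now use the previous subsection with $\tau'$ in place of $\tau$, taking $\xi$ small enough that $\tau'<e^{-4}$. Note that $N\pi^2=o(1)$. In both remaining proofs we construct a variable $Z$ with
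\begin{equation}\label{eq:goal}
\max\{\Ent(Z\mid\cA),\Ent(Z\mid\cB)\}\le\ln R+o(\ln N),\qquad\MI(Z;\cA\mid H)\ge\ln K-o(\ln N).
\end{equation}
Lemma~\ref{lem:info} then gives $p/R=K\le N^{o(1)}R^\beta$. By~\eqref{eq:beta}, this implies
\begin{equation}\label{eq:end}
R\ge N^{-o(1)}p^{\gamma}\qquad\text{for}\qquad\gamma=\frac{1-\zeta(\tau')}{1+\ln f/\ln\tau'}.
\end{equation}
To bound the information from below, we use the data processing inequality in the following form. If an event has probability $1-o(1)$ under $P$ and at most $1/K$ under $P'$, then
\begin{equation}\label{eq:dp}
\KL(P\|P')\ge(1-o(1))\ln K-\ln2=\ln K-o(\ln N).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Take $f=\min\{\tau',\sigma/\tau'\}$, and draw $(C,Y,H)$. A uniformly random red node $v$ gets the base $C$. Every other red node gets an independent base that contains each element of $H$ with probability $f$. A uniformly random blue node $w$ gets the base $Y$. Every other blue node gets an independent base that contains each element of $[N]$ with probability $\pi$. The planted pair $v,w$ has mean intersection $\tau'd_0$. Every other pair has mean intersection at most $\tau'fd_0+o(1)\le\sigma d_0+o(1)$.

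Let $\omega$ consist of $v$ and, for each red node, the $N$ coins that select its base from $H$. Let $\omega'$ consist of $w$ and the other blue bases. Then $\cA$ determines the inputs and messages of all red processors, and $\cB$ determines those of all blue processors.

Let $S_\cA$ be the set of processors that hold $v$ after the round, except that $S_\cA=\emptyset$ if some processor holds more than $L$ red nodes. Define $S_\cB$ in the same way from $w$ and the blue nodes. Given $H$ and $v$, the red bases are independent and identically distributed. So $v$ is still uniform given $H$ and the list of all red bases. It follows that for every processor $z$,
\begin{equation}\label{eq:spread}
\Pr[z\in S_\cA\mid H]\le6L/N\le1/K.
\end{equation}
Similarly $\Pr[z\in S_\cB]\le1/K$. Hence $\E|S_\cA|\le R$ and $\E|S_\cB|\le R$.

Let $Z$ be the least element of $S_\cA\cap S_\cB$, or $\bot$ if there is none. Then $\Pr[Z=\bot]=o(1)$. Given $\cA$, the variable $Z$ takes at most $1+|S_\cA|$ values, so $\Ent(Z\mid\cA)\le\ln(1+R)$ by Jensen's inequality. The same holds for $\cB$. Finally, $\MI(Z;\cA\mid H)$ is the divergence of the distribution of $(Z,\cA)$ from the one in which $Z$ and $\cA$ are drawn independently given $H$. The event $Z\in S_\cA$ has probability $1-o(1)$ under the first, and at most $1/K$ under the second by~\eqref{eq:spread}. So~\eqref{eq:dp} completes the proof of~\eqref{eq:goal}. Since $\ln f/\ln\tau'=\max\{1,1/\rho'-1\}$, the bound~\eqref{eq:end} is the claim.
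\end{proof}

Against an oblivious algorithm we can take $f$ larger, because the input that forces balance need not be the input that contains the close pair.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $f=\min\{\tau',\sqrt{\sigma/\tau'}\}$. To draw a \emph{leaf} of $C$, first draw a pool from the conditional distribution of $H$ given $C$, and then keep each of its elements with probability $f$. A leaf contains each element of $C$ with probability $f$, and each other element with probability $O(\pi)$. Its unconditional distribution is that of $C$.

The first input distribution is the star with center $C$ in which the red bases are independent leaves and the blue bases are empty. Intersections have mean at most $\tau'f^2d_0+o(1)\le\sigma d_0+o(1)$. Call $C$ \emph{good} if a uniform red node $v'$ and a leaf $C'$ satisfy
$$\Pr[z\in S(v',C')\mid C]\le1/K\quad\text{for every processor }z.$$
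By~\eqref{eq:star}, $C$ is good with probability $1-o(1)$. Given a good center, $\E|S(v',C')|\le R$. So $|S(v',C')|\le R\ln N$ with probability $1-o(1)$.

The second input distribution is built as in part (c), with the present $f$, except that all red bases other than that of $v$ are empty. We let $\omega=v$, and we define $\omega'$ and $S_\cB$ as before. Put $S_\cA=S(v,C)$ if $C$ is good and $|S(v,C)|\le R\ln N$, and put $S_\cA=\emptyset$ otherwise. Again let $Z$ be the least element of $S_\cA\cap S_\cB$, or $\bot$. Since $(v,C)$ is distributed as $(v',C')$, we have $\Pr[Z=\bot]=o(1)$. The entropy bounds in~\eqref{eq:goal} follow as before.

For the information bound, we compare two distributions of a tuple $(C,Z,H,v',C')$. In both, $(C,Z)$ has its true distribution.
\begin{itemize}
\item Under $P$, we draw $H$ from its conditional distribution given $(C,Z)$. We then draw $(v',C')$ from the conditional distribution of $(v,C)$ given $(H,Z)$.
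\item Under $P'$, we draw $H$ from its conditional distribution given $C$ alone. We then draw $(v',C')$ from the conditional distribution of $(v,C)$ given $H$ alone.
\end{itemize}
By the chain rule,
$$\KL(P\|P')=\MI(Z;H\mid C)+\MI(Z;\cA\mid H).$$
The variable $Z$ is a function of $(C,Y,v,\omega')$, so $\MI(Z;H\mid C)\le\MI(Y;H\mid C)$. For $i\notin C$, the events $i\in Y$ and $i\in H$ are disjoint, with conditional probabilities $x_1,x_2=O(\pi)$. Their mutual information is at most the corresponding $\chi^2$-divergence, which is $x_1x_2/((1-x_1)(1-x_2))$. Hence $\MI(Z;H\mid C)=O(N\pi^2)=o(1)$.

Now consider the event $Z\in S(v',C')$. Under $P$, the tuple $(Z,v',C')$ is distributed as $(Z,v,C)$, so the event has probability $1-o(1)$. Under $P'$, given $(C,Z)$, the node $v'$ is uniform and $C'$ is a leaf of $C$. As $Z\ne\bot$ implies that $C$ is good, the event has probability at most $1/K$. So~\eqref{eq:dp} completes the proof of~\eqref{eq:goal}. Since $\ln f/\ln\tau'=\max\{1,(1/\rho'-1)/2\}$, the bound~\eqref{eq:end} is the claim.
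\end{proof}

\section{Conclusion}
\algname{} computes a set similarity join in one round, with bounds on load and work that hold at every processor under arbitrary skew. Its exponents approach the optimum as the threshold decreases, and it beats hash-join obliviously in exactly the range $\sigma<\tau^2$ where this is possible. Several questions remain. Parts (b) and (c) of Theorem~\ref{thm:lower} are informative only for small $\tau$, and we do not know the exact exponents at thresholds such as $\tau=0.5$. We also do not know the optimal load when $p$ is smaller than $N$ but too large for the quota rule with $k=p$. Finally, our lower bounds assume that nodes are sent whole, and it would be interesting to extend them to arbitrary messages.

\end{document}
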